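# $p$-Laplacian Message Passing Computes the Variational $p$-Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Zhao and Bian introduced $p$-Laplacian message passing and proposed to read it as a filter on the spectrum of the graph $p$-Laplacian. For $p\ne2$ this operator has no spectral theorem, and its $k$-th eigenvalue $\lambda_k$ is defined by a topological min–max. We prove that the spectral reading is nevertheless correct for a variant of their scheme, which runs on one-hot features and measures feature differences in the $\ell_1$ norm. The ordinary eigenvalues of the symmetrized output locate every $\lambda_k$ within a factor $O_p((\log N)^{|1-p/2|})$, on every weighted graph with $N$ nodes and for every $1\le p<\infty$. There is no shift of index, and the factor depends on neither $k$ nor the weights. The exponent is optimal for the scheme for every $p\neq 2$. As a consequence, the whole variational spectrum can be approximated within this factor in deterministic polynomial time. The single case $p=1$, $k=2$ gives the $O(\sqrt{\log N})$ ratio of Arora, Rao and Vazirani for the Cheeger constant.

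## 1 Introduction

This paper studies which frequencies of a graph survive nonlinear message passing. In the linear case the answer is classical. Personalized PageRank applies $(I+tL)^{-1}$, which keeps the eigenvectors of the Laplacian $L$ with eigenvalue below $1/t$ and damps the others.

Fu et al. (2022) let the aggregation weight of an edge be proportional to $\|\nabla F\|^{p-2}$, where $F$ is the current feature matrix. They describe the resulting scheme as a filter on the spectrum of the $p$-Laplacian $\Delta_p$. Their argument uses a matrix eigen-decomposition of $\Delta_p$. For $p\ne2$ no such identity can hold, because $\Delta_p$ is homogeneous of degree $p-1$. The operator can even have exponentially many eigenvalues (Colbrook, 2026).

There is still a natural list of $N$ frequencies, the variational eigenvalues $\lambda_1\le\dots\le\lambda_N$. They govern nodal domains and multiway Cheeger inequalities (Tudisco & Hein, 2018). Computing a prescribed one is a recognized difficulty (Deidda et al., 2025, Sec. 1.4). Existing iterations find some eigenpair without certifying its variational index, and comparison with the linear spectrum can lose a power of $N$.

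We treat the two questions together: message passing has a cutoff in the variational spectrum, and locating the cutoff approximates that spectrum. Our contributions are as follows.

(1) **A spectral theorem for message passing.** The output at scale $t$ retains one direction for each $\lambda_k$ below about $1/t$. The transition band has multiplicative width $O_p((\log N)^{|1-p/2|})$ (Theorem 2). The iteration is not required to converge.

(2) **An algorithm for the whole spectrum.** All $\lambda_k$ can be approximated within that factor in deterministic polynomial time (Theorem 3). For $p\notin\{1,2\}$ we know of no earlier polylogarithmic guarantee covering all $k$. For $p=1$, the ratio that Arora et al. (2009) obtained for $\lambda_2$ now holds at every index. Our proof uses neither semidefinite programming nor concentration of measure.

(3) **Matching examples.** For each $p\ne2$, the power of $\log N$ in Theorem 2 is attained (Theorem 4).

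Related work, including the sources of our techniques, is in Appendix A. The proofs are in Appendices C and D.

## 2 Preliminaries and Background

**Notation.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $N\ge2$ nodes, edge weights $w_e>0$ and node weights $m_x>0$. Orient the edges arbitrarily, and put $\nabla f(e)=f(x)-f(y)$ for $e=xy$. Define
$$
\mathcal S_p(f)=\sum_e w_e|\nabla f(e)|^p,\qquad \|f\|_q^q=\sum_x m_x|f(x)|^q,\qquad \langle f,g\rangle=\sum_x m_xf(x)g(x).
$$
We write $a^{\langle r\rangle}=\operatorname{sign}(a)|a|^r$, applied entrywise to vectors, and $\bar d=\max_x m_x^{-1}\sum_y w_{xy}$.

The exponent $p\in[1,\infty)$ is fixed. The letters $c,C$ denote positive constants that depend only on $p$. We set
$$
\Lambda=1+\log N,\qquad \Lambda_-=\Lambda^{\max(p/2-1,\,0)},\qquad \Lambda_+=\Lambda^{\max(1-p/2,\,0)}.
$$
One of $\Lambda_\pm$ equals $1$, and their product is $\Lambda^{|1-p/2|}$.

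**Variational Eigenvalues.** The genus of a compact symmetric set $Z\subset\mathbb R^{\mathcal V}\setminus\{0\}$ is the least $k$ for which there is an odd continuous map $Z\to\mathbb R^k\setminus\{0\}$.

**Definition 1.** For $1\le k\le N$, the $k$-th variational eigenvalue of the $p$-Laplacian is
$$
\lambda_k=\inf_{\operatorname{genus}(Z)\ge k}\ \max_{f\in Z}\frac{\mathcal S_p(f)}{\|f\|_p^p}.
$$

We use three standard facts.

- An odd continuous map that avoids $0$ does not decrease the genus.
- A set of genus at least $k$ meets every subspace of codimension $k-1$.
- The unit sphere of a $k$-dimensional subspace has genus $k$, by the Borsuk–Ulam theorem.

Always $\lambda_1=0$. For $p=1$, $\lambda_2$ is the Cheeger constant (Chang, 2016). The eigenproblem of Fu et al., with adjacency matrix $W$ and degree matrix $D$, is the case $w_{xy}=W_{xy}^{p/2}$, $m_x=D_{xx}^{p/2}$, after signals are multiplied by $D^{-1/2}$.

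**Feature Matrices.** Let $\mathcal P$ be the convex set of nonnegative $\mathcal V\times\mathcal V$ matrices $F$ whose rows sum to one and which satisfy $\sum_xm_xF(x,z)=m_z$. The row $F(x,\cdot)$ is the feature vector of node $x$. The set $\mathcal P$ is closed under products. Each $F\in\mathcal P$ is a contraction in every norm $\|\cdot\|_q$, and
$$
\langle g,(I-F)g\rangle=\tfrac12\sum_{x,z}m_xF(x,z)\,(g(x)-g(z))^2\ge0. \tag{1}
$$

## 3 $p$-Laplacian Message Passing on One-Hot Features

### 3.1 The Scheme

Fix a scale $t>0$. Choose a floor $\varepsilon\in(0,1]$, a residual weight $\beta\in(0,\frac12]$ and a depth $K$ such that
$$
t\bar d\,\varepsilon^p\le1,\qquad 4\beta t\bar d\,\max(\varepsilon^{p-2},4^{p-2})\le1,\qquad K\ge1/\beta. \tag{2}
$$
This is possible with $K\le C\big(1+(t\bar d)^{\max(1,2/p)}\big)$. Put $h=\beta t/(1-\beta)$.

**Message Passing.** Start from $F_0=I$. In layer $j$, compute for every edge $e=xy$
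$$
\delta_j(e)=\sum_z|F_j(x,z)-F_j(y,z)|,\qquad \ell_j(e)=\max(\delta_j(e),\varepsilon),\qquad M_j(e)=w_e\,\ell_j(e)^{p-2}.
$$
Let $(L_jf)(x)=m_x^{-1}\sum_yM_j(xy)(f(x)-f(y))$, and update
$$
F_{j+1}=(1-\beta)A_jF_j+\beta I,\qquad A_j=I-hL_j. \tag{3}
$$
The output is $\bar F=\operatorname{Avg}F_j$, where $\operatorname{Avg}$ is the mean over $j=0,\dots,K-1$.

To allow rounding, Theorems 1 and 2 are proved for any choice of $\ell_j(e)$ between $\max(\delta_j(e),\varepsilon)$ and twice that value. By (2), $A_j$ is a self-adjoint member of $\mathcal P$ with diagonal entries at least $\frac12$. Hence $0\preceq A_j\preceq I$ and $F_j\in\mathcal P$.

**Remark 1 (Relation to the scheme of Fu et al.).** The weights $M_j$ and the residual term are theirs, and $t$ plays the role of their $p/(2\mu)$. We make the following changes:

- the input is one-hot;
- the norm across channels is $\ell_1$, with a floor, instead of $\ell_2$;
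- the step size is small and the same at all nodes;
- the node weights are those of the eigenproblem;
- the layers are averaged.

**Remark 2 (Fixed points).** A fixed point of (3) is a matrix $F=(I+tL)^{-1}$ whose Laplacian $L$ carries the weights computed from $F$. One exists by Brouwer's theorem. Theorems 1 and 2 also cover the constant run $F_j\equiv F$.

Since $F_{j+1}-F_j=\beta(I-F_j-tL_jF_j)$, summing over the layers gives
$$
t\operatorname{Avg}L_jF_j=(I-\bar F)+\gamma(I-F_K),\qquad 0\le\gamma\le1. \tag{4}
$$
Here $\gamma=1/(\beta K)$ for the run from $I$, and $\gamma=0$ for a constant run.

### 3.2 Dissipation Bounds

Once the weights have been computed, each $F_j$ is a linear map and can be applied to any signal. We use the two quadratic forms
$$
E_j(g)=\sum_eM_j(e)|\nabla g(e)|^2,\qquad V_j(g)=\sum_{e=xy}w_e\ell_j(e)^p\big(g(x)^2+g(y)^2\big).
$$
The form $V_j(g)$ measures the $p$-energy of the features in the region where $g$ is large.

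**Theorem 1 (Dissipation).** *For every signal $g$ and every $2\le q<\infty$,*
$$
t\operatorname{Avg}\sum_ew_e\ell_j(e)^p\left|\frac{\nabla(F_jg)(e)}{\ell_j(e)}\right|^q\le2\|g\|_q^q, \tag{5}
$$
$$
t\operatorname{Avg}V_j(F_jg)\le C\Lambda\|g\|_2^2, \tag{6}
$$
$$
t\operatorname{Avg}V_j(g)\le C\Lambda\big(\|g\|_2^2+t\operatorname{Avg}E_j(g)\big). \tag{7}
$$

The proof is in Appendix D.1. For $q=2$, (5) reads $t\operatorname{Avg}E_j(F_jg)\le2\|g\|_2^2$.

The factor $\Lambda$ arises because averaging unequal feature vectors creates entropy, and a node can hold at most $\log N$ of it. Inequalities (6) and (7) localize this budget to an arbitrary signal. This is why no dependence on $k$ or on the weights appears below.

## 4 Spectral Views of the Output

**Frequency Response.** Let $0=\eta_1\le\dots\le\eta_N$ be the eigenvalues, with respect to $\langle\cdot,\cdot\rangle$, of the quadratic form
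$$
Q(g)=\langle g,(I-\bar F)g\rangle .
$$
Thus $1-\eta_k$ is the $k$-th largest eigenvalue of the symmetrized output $(\bar F+\bar F^*)/2$, and $\eta_k$ is the damping of its $k$-th direction.

**Theorem 2 (Spectral Theorem for Message Passing).** *For every $1\le p<\infty$ there are $c_p,C_p>0$ such that the following hold for every weighted graph, every $t>0$, all parameters satisfying (2), and every $k$.*

1. *(Low frequencies pass.)* $\ \eta_k\le C_p(\Lambda_-\,t\lambda_k)^{1/p}$.
2. *(High frequencies are damped.) If $t\lambda_k>C_p\Lambda_+$, then $\eta_k\ge c_p$.*

The proof is in Appendix D.2. In terms of counting functions, Theorem 2 gives
$$
\#\Big\{k:\lambda_k\le\frac{c}{t\Lambda_-}\Big\}\ \le\ \#\{k:\eta_k<c_p\}\ \le\ \#\Big\{k:\lambda_k\le\frac{C\Lambda_+}{t}\Big\}.
$$
The outer terms are defined by a min–max over sets of large genus. The middle term is found by diagonalizing one symmetric matrix.

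**Remark 3 (The learned graph).** At a fixed point, $\eta_k=t\theta_k/(1+t\theta_k)$, where $\theta_k$ are the eigenvalues of the linear Laplacian with the learned aggregation weights. That Laplacian therefore counts the variational eigenvalues of $\Delta_p$ at scale $1/t$, with the accuracy above.

**Remark 4 (Other min–max principles).** The proof of part 2 exhibits an odd continuous image of a sphere. So Theorem 2 also holds for the eigenvalues of Drábek & Robinson (1999), in which $Z$ is restricted to such images.

**Computing the Spectrum.** Running the scheme at dyadic scales locates the transition for each $k$.

**Theorem 3 (Approximation of All Variational Eigenvalues).** *Fix a rational $p\ge1$. There is a deterministic polynomial-time algorithm which, given a connected graph with positive rational edge and node weights in binary, outputs $\hat\lambda_1,\dots,\hat\lambda_N$ such that*
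$$
\hat\lambda_k\le\lambda_k\le C(1+\log N)^{|1-p/2|}\,\hat\lambda_k\qquad\text{for all }k.
$$

The proof is in Appendix D.3.

## 5 Worst-Case Studies

Two families of graphs show that the logarithms in Theorem 2 are needed.

**Theorem 4 (Optimality of the Exponent).** *Run the scheme from $F_0=I$ with $\ell_j=\max(\delta_j,\varepsilon)$ and any parameters satisfying (2).*

1. *Let $p>2$. On the hypercube with unit weights and $t=4$, we have $\eta_2\ge\frac14$ and $t\lambda_2\le C/\Lambda_-$.*
2. *Let $1\le p<2$ and $0<a\le\frac1{25}$. There are arbitrarily large $8$-regular graphs with uniform weights, and scales $t$, for which $\eta_2\le50a$ and $t\lambda_2\ge ca\Lambda_+$.*

The proof is in Appendix D.4. Hence neither $\Lambda_-$ nor $\Lambda_+$ can be replaced by a function of smaller order in the range of $p$ where it is unbounded, whatever threshold $c_p$ is used.

## 6 Conclusion

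We have shown that $p$-Laplacian message passing on one-hot features has a cutoff in the variational $p$-spectrum, and we have determined the worst-case width of its transition band. This gives a rigorous form of the spectral interpretation proposed by Fu et al. It also gives a polynomial-time approximation of every variational eigenvalue. The results concern the variant described in Remark 1. We make no claim about the Euclidean channel norm or about classification accuracy.

# Appendix

## A Related Work

**Nonlinear Spectra.** Bühler & Hein (2009) use the second $p$-eigenvector for clustering, and Luo et al. (2010) seek further eigenvectors through approximate $p$-orthogonality. Deidda et al. (2025) survey the theory and the numerical methods. Higher-order Cheeger inequalities (Lee et al., 2014; Tudisco & Hein, 2018; Li, 2026) relate eigenvalues to multiway cuts. For $p>1$ their two sides involve different powers of the eigenvalue, so they do not give polylogarithmic ratios.

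**Graph Partitioning.** The closest algorithmic results concern $p=1$. Arora et al. (2009) approximate the Cheeger constant within $O(\sqrt{\log N})$. Louis & Makarychev (2014) obtain $O(\sqrt{\log N\log k})$ for $k$-way partitioning when a fixed fraction of the parts may be lost. Räcke & Shah (2014) approximate all cuts by one tree within $O(\log^{3/2}N\log\log N)$ in polynomial time.

At $p=1$, our lower bound on $\lambda_k$ is an expander-flow certificate in the sense of Arora et al. Building such a certificate by repeated averaging is the idea of the cut-matching game (Khandekar et al., 2009). Entropy was used as a potential in that game by Khandekar et al. (2007).

**Analytic Tools.** The following ingredients are borrowed.

- Benjamini et al. (2015) use entropy to control the distance between random walks from neighboring nodes.
- The function $a^2/u$ in the proof of (6) comes from the Bellman proof of the Carleson embedding theorem (Nazarov & Treil, 1996).
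- The proof of (7) is a discrete form of the classical logarithmic estimate for positive supersolutions.
- Passing between exponents by signed powers follows Matoušek (1997).
- Lemma 2 is a form of the Stroock–Varopoulos inequality.

Reweighted electrical networks have also been used for non-Euclidean routing objectives by Goranci et al. (2023) and, through a fixed point, in arXiv:2612.36280.

## B Discussions and Future Work

**Graphs of Moderate Growth.** The proofs of Theorems 1 and 2 use $N$ only to bound the entropy of a row. For the run from $I$, one may therefore replace $N$ in $\Lambda$ by the largest size of a ball of radius $K$.

**Open Questions.** Theorem 4 limits this scheme and is not a hardness result. At $p=1$, a better ratio in Theorem 3 would improve on the ratio of Arora et al. We also do not know whether the $N$ one-hot channels can be replaced by polylogarithmically many fixed random channels.

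## C Additional Lemmas

**Lemma 1 (Potentials).** *Let $\Phi:\mathcal P\to[0,a]$ be convex. If real numbers $D_j$ satisfy $\Phi(A_jF_j)\le\Phi(F_j)-hD_j$ for all $j<K$, then $t\operatorname{Avg}D_j\le2a$.*

*Proof.* By (3), convexity and $(1-\beta)h=\beta t$,
$$
\Phi(F_{j+1})\le\Phi(F_j)-\beta tD_j+\beta a.
$$
Summing gives $\beta t\sum_jD_j\le a+\beta Ka\le2\beta Ka$. ∎

**Lemma 2 (Change of Exponent).** *Let $p>1$, $F\in\mathcal P$, $g=f^{\langle p/2\rangle}$ and $\varphi=f^{\langle p-1\rangle}$. Then $\langle\varphi,(I-F)f\rangle$ and $\langle f,(I-F)\varphi\rangle$ both lie between $c\langle g,(I-F)g\rangle$ and $C\langle g,(I-F)g\rangle$.*

*Proof.* The two quantities
$$
|a|^p-|b|^p-p\,b^{\langle p-1\rangle}(a-b)\qquad\text{and}\qquad\big(a^{\langle p/2\rangle}-b^{\langle p/2\rangle}\big)^2
$$
are comparable for all real $a,b$. They are equal if $b=0$. Otherwise homogeneity and symmetry reduce to $b=1$. Their ratio is then positive and continuous for $a\ne1$, with positive finite limits at $1$ and $\pm\infty$.

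Sum this comparison against $m_xF(x,z)$, first with $(a,b)=(f(z),f(x))$ and then with $(a,b)=(f(x),f(z))$. The terms $|a|^p-|b|^p$ cancel because both marginals equal $m$. Now apply (1). ∎

**Lemma 3 (Reduction of the Weights).** *Given $t>0$ and $R\ge1$, one can compute in polynomial time positive weights $w'\le w$ and $m'\ge m$ whose degree bound $\bar d'$ and eigenvalues $\lambda_k'$ satisfy*
$$
t\bar d'\le CN^{4p+5}R^2,\qquad \lambda_k'\le\lambda_k,\qquad t\lambda_k'\le R\ \Longrightarrow\ \lambda_k\le8^p\lambda_k'.
$$

*Proof.* Rescale $w$ so that $t=1$. Let $u(x)$ be the maximum, over nodes $y$ and paths from $x$ to $y$, of the minimum of $m_y$ and the edge weights on the path. This is a bottleneck path computation. The trivial path gives $u\ge m$.

For an edge $xy$ we have $u(x)\ge\min(u(y),w_{xy})$. Call the edge *heavy* if $w_{xy}>\min(u(x),u(y))$. A heavy edge thus has $u(x)=u(y)$. Call the components formed by the heavy edges *clusters*.

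Choose an integer $B$ between $8\cdot4^pN^{2p+2}R$ and twice that value. Set
$$
m'=m+u/B,\qquad w'_{xy}=\min\big(w_{xy},Bu(x),Bu(y)\big).
$$
Then $\bar d'\le NB^2$ and $\lambda_k'\le\lambda_k$. Call an edge *capped* if $w'_e<w_e$. Every capped edge is heavy.

For a signal $f$ and a cluster $\mathcal C$, let $J_{\mathcal C}\subset\mathbb R$ be the union of the intervals between $f(y)$ and $f(z)$ over the capped edges $yz$ of $\mathcal C$. Define
$$
(Tf)(x)=\int_0^{f(x)}\mathbf 1[s\notin J_{\mathcal C}]\,ds\qquad(x\in\mathcal C).
$$
The map $T$ is odd and continuous. Suppose that $\sum_xm'_x|f(x)|^p=1$ and $S':=\sum_ew'_e|\nabla f(e)|^p\le2R$. A capped edge in the cluster of $x$ has $w'_e=Bu(x)$, so
$$
u(x)\,|Tf(x)-f(x)|^p\le N^{2p}S'/B. \tag{8}
$$

*Energy.* The gradient of $Tf$ vanishes on capped edges. On other edges inside a cluster it is at most $|\nabla f|$ in absolute value. An edge $xy$ between clusters has $w_{xy}=w'_{xy}\le\min(u(x),u(y))$. By (8) and Minkowski's inequality,
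$$
\mathcal S_p(Tf)^{1/p}\le\big(1+2(N^{2p+2}/B)^{1/p}\big)S'^{1/p}\le2S'^{1/p}.
$$

*Norm.* On a simple path attaining $u(x)$, all nodes have $u\ge u(x)$ and all edges have $w'\ge u(x)$. Summing along it gives $u(x)|f(x)|^p\le N^{p-1}(1+2R)$. Hence $\|f\|_p^p\ge1-3RN^p/B\ge\frac12$. By (8), $\|Tf-f\|_p\le\frac14$, and so $\|Tf\|_p\ge\frac14$.

The Rayleigh quotient of $Tf$ is therefore at most $8^pS'$. Apply $T$ to normalized sets of genus at least $k$ that nearly attain $\lambda'_k$. ∎

## D Proof of Theorems

### D.1 Proof of Theorem 1

Write $g_j=F_jg$.

**Proof of (5).** In this step $g$ may be complex. Since $0\preceq A_j\preceq I$, we have $A_j^2\preceq A_j$, and so
$$
\|A_jg_j\|_2^2\le\|g_j\|_2^2-hE_j(g_j).
$$
Lemma 1 with $\Phi(F)=\|Fg\|_2^2$ proves the case $q=2$.

Also $|\nabla g_j(e)|\le\delta_j(e)\|g\|_\infty\le\ell_j(e)\|g\|_\infty$. Give the pair $(j,e)$ the measure $tw_e\ell_j(e)^p/K$. The linear map $g\mapsto(\nabla g_j(e)/\ell_j(e))_{j,e}$ then has norm at most $\sqrt2$ between the $L^2$ spaces and at most $1$ between the $L^\infty$ spaces. The Riesz–Thorin theorem gives (5).

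**Entropy production.** For a probability vector $\pi$, let
$$
U(\pi)=\Lambda-\sum_z\pi(z)\log\pi(z).
$$
This function is concave and takes values in $[\Lambda,2\Lambda]$.

Fix a layer $j$ and write $A=A_j$. Let $\pi_x$ and $\pi'_x$ be the rows of $F_j$ and $AF_j$. Put
$$
u(x)=U(\pi_x),\qquad u'(x)=U(\pi'_x),\qquad \rho(x)=\sum_{y\ne x}A(x,y)\,\delta_j(xy)^2\le2.
$$
Write $|\cdot|_1$ for the unweighted $\ell_1$ norm. Pinsker's inequality gives
$$
u'(x)-(Au)(x)=\sum_yA(x,y)\,\mathrm{KL}(\pi_y\|\pi'_x)\ge\tfrac12\sum_yA(x,y)\,|\pi_y-\pi'_x|_1^2 .
$$
We have $\delta_j(xy)^2\le2|\pi_y-\pi'_x|_1^2+2|\pi_x-\pi'_x|_1^2$ and $\sum_{y\ne x}A(x,y)\le A(x,x)$. Therefore
$$
u'\ge Au+\rho/4. \tag{9}
$$

Define $W_j(\psi)=\sum_{e=xy}M_j(e)\delta_j(e)^2(\psi(x)^2+\psi(y)^2)$, so that
$$
\sum_xm_x\rho(x)\psi(x)^2=hW_j(\psi).
$$
If $\delta_j(e)\ge\varepsilon$, then $w_e\ell_j(e)^p\le4M_j(e)\delta_j(e)^2$. Otherwise $w_e\ell_j(e)^p\le2^p\varepsilon^pw_e$. By (2),
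$$
tV_j(\psi)\le4tW_j(\psi)+2^p\|\psi\|_2^2 .
$$
It thus suffices to prove (6) and (7) with $W_j$ in place of $V_j$.

**Proof of (6).** Take
$$
\Phi(F)=\sum_xm_x\frac{(Fg)(x)^2}{U(F(x,\cdot))}\in\big[0,\|g\|_2^2/\Lambda\big].
$$
This is convex, because $a^2/u$ is jointly convex and nonincreasing in $u$, and $U$ is concave. By (9) and Jensen's inequality, at every node
$$
\frac{(Ag_j)^2}{u'}\le\frac{(Ag_j)^2}{Au}-\frac{\rho\,(Ag_j)^2}{16\Lambda^2}\le A\Big(\frac{g_j^2}{u}\Big)-\frac{\rho\,(Ag_j)^2}{16\Lambda^2}.
$$
Next use $(Ag_j)^2\ge\frac12g_j^2-(g_j-Ag_j)^2$, together with $\rho\le2$ and $\|(I-A)g_j\|_2^2\le hE_j(g_j)$. Summing against $m$, we obtain
$$
\Phi(AF_j)\le\Phi(F_j)-\frac{h}{16\Lambda^2}\Big(\tfrac12W_j(g_j)-2E_j(g_j)\Big).
$$
Lemma 1 and (5) with $q=2$ now give $t\operatorname{Avg}W_j(g_j)\le(64\Lambda+8)\|g\|_2^2$.

**Proof of (7).** Take the convex function
$$
\Phi(F)=\sum_xm_xg(x)^2\log\frac{2\Lambda}{U(F(x,\cdot))}\in\big[0,\|g\|_2^2\big].
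$$
By (9), $\log u'\ge\log(Au)+\rho/(8\Lambda)$. Since $\sum_{y\ne x}2A(x,y)\le1$, concavity of the logarithm gives
$$
\log\frac{(Au)(x)}{u(x)}\ge\sum_{y\ne x}2A(x,y)\log\frac{1+u(y)/u(x)}2 .
$$
Multiply by $m_xg(x)^2$ and sum over $x$. For an edge $e=xy$, write $u(y)/u(x)=\exp(2s)$, where $|s|\le1$. The edge contributes $2hM_j(e)$ times
$$
(g(x)^2-g(y)^2)\,s+(g(x)^2+g(y)^2)\log\cosh s .
$$
Put $z=|s(g(x)+g(y))|$. As $\log\cosh s\ge s^2/4$, this expression is at least
$$
-|\nabla g(e)|\,z+z^2/8\ge-2|\nabla g(e)|^2.
$$
Consequently
$$
\Phi(AF_j)\le\Phi(F_j)-h\Big(\frac{W_j(g)}{8\Lambda}-4E_j(g)\Big).
$$
Lemma 1 yields $t\operatorname{Avg}W_j(g)\le16\Lambda\|g\|_2^2+32\Lambda\,t\operatorname{Avg}E_j(g)$. ∎

### D.2 Proof of Theorem 2

**Part 1.** We claim that whenever $\|f\|_p=1$, the unit vector $g=f^{\langle p/2\rangle}$ satisfies
$$
Q(g)\le C\big(\Lambda_-\,t\,\mathcal S_p(f)\big)^{1/p}. \tag{10}
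$$
This suffices. Let $Z$ be a set of genus at least $k$, normalized so that $\|f\|_p=1$ on $Z$. Its image under $f\mapsto g$ has genus at least $k$. The image therefore contains a vector orthogonal to the first $k-1$ eigenvectors of $Q$, and there $Q(g)\ge\eta_k$. Taking the infimum over $Z$ gives part 1.

*Case $p=1$.* Multiply the $(x,z)$ entry of (4) by $m_x|f(x)-f(z)|$ and sum. For fixed $z$, the function $|f-f(z)|$ has gradient at most $|\nabla f|$ in absolute value. Summation by parts gives
$$
\sum_{x,z}m_x(\bar F+\gamma F_K)(x,z)\,|f(x)-f(z)|\le t\operatorname{Avg}\sum_eM_j(e)\delta_j(e)|\nabla f(e)|\le t\,\mathcal S_1(f).
$$
Since $(g(x)-g(z))^2\le2|f(x)-f(z)|$, (1) gives $Q(g)\le t\,\mathcal S_1(f)$.

*Case $1<p\le2$.* Put $\varphi=f^{\langle p-1\rangle}$ and $q=p/(p-1)\ge2$, so that $\|\varphi\|_q=1$. Apply Lemma 2 to $\bar F$ and to $F_K$, and then use (4):
$$
cQ(g)\le t\operatorname{Avg}\langle f,L_jF_j\varphi\rangle=t\operatorname{Avg}\sum_ew_e\nabla f(e)\,\ell_j(e)^{p-1}\,\frac{\nabla(F_j\varphi)(e)}{\ell_j(e)} .
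$$
By Hölder's inequality and (5), the right side is at most $2^{1/q}(t\,\mathcal S_p(f))^{1/p}$.

*Case $p>2$.* Put $Y=t\operatorname{Avg}E_j(g)$. By (1), (4), Cauchy–Schwarz and (5),
$$
Q(g)\le t\operatorname{Avg}\langle g,L_jF_jg\rangle\le\sqrt{2Y}.
$$
On an edge $e=xy$, the mean value theorem gives
$$
M_j(e)|\nabla g(e)|^2\le C\big(w_e|\nabla f(e)|^p\big)^{2/p}\Big(w_e\ell_j(e)^p\big(g(x)^2+g(y)^2\big)\Big)^{1-2/p}.
$$
Let $b=(\Lambda_-t\,\mathcal S_p(f))^{1/p}$. Hölder's inequality and (7) yield
$$
Y\le C\big(t\,\mathcal S_p(f)\big)^{2/p}\big(\Lambda(1+Y)\big)^{1-2/p}\le Cb^2(1+Y).
$$
If $Cb^2\le\frac12$, then $Y\le2Cb^2$, and (10) follows. Otherwise (10) follows from $Q(g)\le2$.

**Part 2.** Suppose that $\eta_k<c_p$, where $c_p$ is a sufficiently small constant. Let $\mathbb S$ be the unit sphere, in $\|\cdot\|_2$, of the span of the first $k$ eigenvectors of $Q$. For $g\in\mathbb S$ put $f=g^{\langle2/p\rangle}$. Then $\|f\|_p=1$ and $Q(g)<c_p$.

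We construct an odd continuous map $g\mapsto v$ on $\mathbb S$ with
$$
\|v\|_p\ge\tfrac12,\qquad t\,\mathcal S_p(v)\le C\Lambda_+ . \tag{11}
$$
Its image has genus at least $k$, so $t\lambda_k\le2^pC\Lambda_+$, as required.

*Case $p\ge2$.* Take $v=\bar Ff$. Convexity and (5) with $q=p$ give $t\,\mathcal S_p(v)\le2$. By Hölder's inequality and Lemma 2,
$$
\|v\|_p\ge\langle f^{\langle p-1\rangle},\bar Ff\rangle\ge1-CQ(g)\ge\tfrac12 .
$$

*Case $1\le p<2$.* With $g_j=F_jg$, take $v=\operatorname{Avg}g_j^{\langle2/p\rangle}$. The mean value theorem gives
$$
|a^{\langle2/p\rangle}-b^{\langle2/p\rangle}|^p\le C|a-b|^p(a^2+b^2)^{1-p/2}. \tag{12}
$$
Because $\|g_j\|_2\le1$, we have $\operatorname{Avg}\|g_j-g\|_2^2\le2Q(g)$. Convexity, (12) and Hölder's inequality give $\|v-f\|_p^p\le CQ(g)^{p/2}$. Hence $\|v\|_p\ge\frac12$ when $c_p$ is small.

For the energy, observe that
$$
w_e=M_j(e)^{p/2}\big(w_e\ell_j(e)^p\big)^{1-p/2}.
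$$
Using convexity, (12) and Hölder's inequality once more,
$$
t\,\mathcal S_p(v)\le C\big(t\operatorname{Avg}E_j(g_j)\big)^{p/2}\big(t\operatorname{Avg}V_j(g_j)\big)^{1-p/2}\le C\Lambda^{1-p/2},
$$
where the last step is (5) and (6). This proves (11). ∎

### D.3 Proof of Theorem 3

Take $c_p$ rational and $C_p\ge1$. Choose an integer $R$ with $C_p\Lambda_+\le R\le C\Lambda_+$.

**One scale.** Given $t$, compute the weights $w',m'$ of Lemma 3. Run the scheme with these weights, and *accept* $k$ if the resulting $\eta_k$ is less than $c_p$.

- If $k$ is accepted, Theorem 2 gives $t\lambda'_k\le R$. Lemma 3 then gives $t\lambda_k\le8^pR$.
- If $k$ is rejected, Theorem 2 gives $t\lambda_k\ge t\lambda'_k\ge c/\Lambda_-$.

**All scales.** For $k\ge2$,
$$
\frac{\min_ew_e}{N^p\sum_xm_x}\le\lambda_k\le2^{p-1}\bar d .
$$
The lower bound follows by summing along paths, for signals that vanish at a fixed node. The upper bound holds for every Rayleigh quotient.

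Hence there is a range of scales $t=2^i$, with $|i|$ polynomial in the input length, such that every $k\ge2$ is accepted at the first scale and rejected at the last. For each such $k$, find a scale $t$ at which it is accepted while it is rejected at $2t$. Then
$$
\frac{c}{2t\Lambda_-}\le\lambda_k\le\frac{8^pR}{t}.
$$
Output a rational lower approximation, within a factor $2$, of the left side. Also output $\hat\lambda_1=0$.

**Running time.** By Lemma 3, $t\bar d'$ is polynomial in $N$. We can therefore satisfy (2) with $1/\varepsilon$ and $K=1/\beta$ integers of polynomial size. The factor-two freedom in $\ell_j$ lets us make $\ell_j^{p-2}$ a dyadic rational with $O_p(\log N)$ bits.

Each layer then adds polynomially many bits to a common denominator, so $\bar F$ is computed exactly in polynomial time. The number of accepted indices is the number of negative eigenvalues of the rational quadratic form $Q(g)-c_p\sum_xm'_xg(x)^2$. Symmetric Gaussian elimination finds this number exactly. ∎

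### D.4 Proof of Theorem 4

Both families are edge-transitive and have uniform weights. The scheme commutes with automorphisms, so $\sigma_j=\ell_j(e)^{p-2}$ does not depend on $e$.

**Part 1.** Consider $\{\pm1\}^n$, for which $\Lambda$ is comparable to $n$. A signal $f=a+b\sum_ix_i$ has
$$
\mathcal S_p(f)=2^{p-1}nN|b|^p,\qquad \|f\|_p^p\ge Nn^{p/2}|b|^p .
$$
These signals form a plane, so $\lambda_2\le2^{p-1}n^{1-p/2}$.

The matrix $F_j$ multiplies each Walsh function of degree $s$ by a number $\alpha_j(s)$, where $\alpha_0(s)=1$ and
$$
\alpha_{j+1}(s)=(1-\beta)(1-2h\sigma_js)\,\alpha_j(s)+\beta .
$$
By induction, $\alpha_j(s)$ lies in $[0,1]$ and is nonincreasing in $s$. Thus $\eta_2=1-\operatorname{Avg}\alpha_j(1)$.

Suppose that $\eta_2<\frac14$. Then $\alpha_j(1)\ge\frac12$ in at least half of the layers. Testing the rows against the function $x_1$ gives $\delta_j\ge2\alpha_j(1)$, so $\sigma_j\ge1$ in those layers. Applying (4) to $x_1$ with $t=4$ gives
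$$
2\le t\operatorname{Avg}2\sigma_j\alpha_j(1)=\eta_2+\gamma(1-\alpha_K(1))<\tfrac54,
$$
a contradiction.

**Part 2.** Let $\Sigma$ consist of $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ and their inverses. For a large prime $r$, let $H=SL_2(\mathbb F_r)$. We use three published facts.

- The $4$-regular Cayley graph $X$ of $(H,\Sigma)$ has girth at least $c\log r$ (Margulis, 1982).
- A fixed finite symmetric set that generates a non-elementary subgroup of $SL_2(\mathbb Z)$ gives a family of expanders modulo all large primes (Bourgain & Gamburd, 2008). This applies to $\Sigma^2=\{ss':s,s'\in\Sigma\}$, which generates a nonabelian free group.
- On a family of bounded-degree expanders with unit weights, $\|f\|_p^p\le C\,\mathcal S_p(f)$ for all $f$ of mean zero (Matoušek, 1997).

For a large odd $n$, choose $r$ so that $\log r$ is comparable to $n^2$ and the girth of $X$ exceeds $2n^2+3$. Let $\mathcal G$ be the Cayley graph of $\mathbb Z_n\times H$ with generators $\{\pm1\}\times\Sigma$, with $w\equiv\frac18$ and $m\equiv1$. Then $\Lambda$ is comparable to $n^2$. Take $t=an^2$.

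The graph is edge-transitive. Indeed, negation in $\mathbb Z_n$, together with conjugation by $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, permutes the generators transitively.

*The eigenvalue.* Let $f$ have mean zero. Let $f_H$ and $f_{\mathbb Z_n}$ be its averages over the two factors. Then
$$
\|f\|_p\le\|f-f_H\|_p+\|f-f_{\mathbb Z_n}\|_p .
$$
The elements $(0,ss')$ and $(2,\mathrm{id})$ are products of two generators. Translation by any of them therefore changes $f$ by at most $C\mathcal S_p(f)^{1/p}$ in norm. By expansion, the first term is at most $C\mathcal S_p(f)^{1/p}$. Since $2$ generates $\mathbb Z_n$, the second is at most $Cn\,\mathcal S_p(f)^{1/p}$. Hence $\lambda_2\ge cn^{-p}$, and $t\lambda_2\ge ca\Lambda_+$.

*The output.* Let $P$ be the simple random walk on $\mathcal G$, so that $A_j=(1-h\sigma_j)I+h\sigma_jP$. By (3), $F_j=\mathbb E\,P^{\xi_j}$ for a random integer $\xi_j\ge0$, where $\xi_0=0$ and
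$$
\mathbb E\xi_{j+1}=(1-\beta)\,\mathbb E\xi_j+\beta t\sigma_j .
$$
We show by induction that $\mathbb E\xi_j\le\frac52t$. If this holds for $j$, then $\xi_j\le n^2$ with probability at least $\frac9{10}$, by Markov's inequality.

An edge of $\mathcal G$ projects to an edge of $X$ whose $n^2$-neighborhood is a tree. A walk on the $4$-regular tree avoids a prescribed neighbor of its starting point forever with probability $\frac23$. So the row of $F_j$ at each endpoint gives mass at least $\frac9{10}\cdot\frac23=\frac35$ to the nodes that project to its own side of this tree. Hence $\delta_j\ge\frac25$ and $\sigma_j\le\frac52$, which completes the induction.

Finally, the signal $(i,y)\mapsto\cos(2\pi i/n)$ is orthogonal to the constants. It is an eigenvector of $P$ with eigenvalue $\cos(2\pi/n)$. Therefore
$$
\eta_2\le\operatorname{Avg}\mathbb E\big[1-\cos(2\pi/n)^{\xi_j}\big]\le\frac{2\pi^2}{n^2}\cdot\frac52t\le50a. \qquad ∎
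$$
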